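# The maximal angle between copositive matrices on a self-dual cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hiriart-Urruty and Seeger asked how large the angle between two copositive matrices can be. We study this angle, denoted $\theta(K)$, when copositivity is taken over an arbitrary self-dual cone $K\subset\mathbb R^n$, $n\ge2$. We prove that
$$\arcsin\frac1{\sqrt{n+2}}\le\pi-\theta(K)\le 300\,\frac{\sqrt{\log n}}{n^{1/4}},$$
so that $\theta(K)$ tends to $\pi$ uniformly in $K$. The nonnegative orthant attains the upper bound up to a constant factor. For $n\ge30$, the largest possible value of $\theta(K)$ is exactly $\pi-\arcsin(1/\sqrt n)$, and only Lorentz cones reach it. For every symmetric cone we determine $\pi-\theta(K)$ up to a factor $O(\sqrt{\log n})$. The proofs use linear algebra, random matrices and the curvature of the canonical barrier.

**Mathematics Subject Classification.** 15B48, 52A23, 90C26.

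**Key words.** Self-dual cone, copositive matrices, maximal angle, canonical barrier.

## 1 Introduction

Let $\mathcal S_n$ be the space of real symmetric matrices of order $n\ge2$, with inner product $\langle A,B\rangle=\operatorname{Tr}AB$ and norm $\|A\|$. We write $A[x]=x^TAx$. A closed convex cone $K\subset\mathbb R^n$ is *self-dual* if it equals $K^*=\{y:x^Ty\ge0\ \forall x\in K\}$. Examples are the orthant $\mathbb R^n_+$, the positive semidefinite cones, and the Lorentz cones
$$L_v=\{x:\sqrt2\,v^Tx\ge\|x\|\},\qquad\|v\|=1 .$$
A matrix $A$ is *copositive on $K$* if $A[x]\ge0$ for all $x\in K$. Such matrices form a closed convex cone $\mathcal C(K)$. They were studied for general self-dual cones by Haynsworth and Hoffman [11]; see [15] for recent work on symmetric cones. The maximal angle of $\mathcal C(K)$ is
$$\theta(K):=\max\{\arccos\langle A,B\rangle:\ A,B\in\mathcal C(K),\ \|A\|=\|B\|=1\}.$$

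Earlier work on this angle concerns $\theta_n=\theta(\mathbb R^n_+)$. Hiriart-Urruty and Seeger [13] found $\theta_2=3\pi/4$ and suggested that this value persists in every order. Gourion [10] confirmed it for $n=3$ and listed all the optimal pairs. It fails for large $n$: Goldberg and Shaked-Monderer [9] proved that $\theta_n\to\pi$, with examples giving $\pi-\theta_n=O(n^{-1/8})$. These examples come from generalized quadrangles and depend on the coordinates of the orthant. They leave open whether nearly opposite copositive matrices are a feature of the orthant or a consequence of self-duality.

We show that self-duality alone produces them. We also find the slowest and fastest orders of convergence, $n^{-1/4}\sqrt{\log n}$ and $n^{-1/2}$, which belong to the orthant and to the Lorentz cone. Section 2 collects facts on copositive matrices, antipodal pairs and the canonical barrier. Section 3 states and proves the theorem. Section 4 indicates what remains open.

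## 2 Preliminaries

Throughout, $K\subset\mathbb R^n$ is self-dual. In particular it is pointed and has nonempty interior.

### 2.1 Copositive matrices

By Moreau's decomposition, every $z\in\mathbb R^n$ is $z_+-z_-$ with $z_+,z_-\in K$ orthogonal. We put $|z|=z_++z_-$, a vector of $K$ with the same norm as $z$.

**Proposition 2.1.** *Let $A\in\mathcal C(K)$. Then:*

*(i) $x^TAy\ge-\sqrt{A[x]A[y]}$ for all $x,y\in K$.*

*(ii) $A[z]\ge-A[tz_++t^{-1}z_-]$ for all $z\in\mathbb R^n$ and $t>0$.*

*(iii) $\lambda_{\min}(A)\ge-\max\{A[x]:x\in K,\ \|x\|=1\}$.*

*Proof.* For (i), optimize the inequality $A[tx+t^{-1}y]\ge0$ over $t>0$. For (ii), note that
$$A[z]+A[tz_++t^{-1}z_-]=(1+t^2)A[z_+]+(1+t^{-2})A[z_-]\ge0 .$$
Taking $t=1$ gives (iii), which is essentially in [11]. ∎

### 2.2 Maximal angle

Following [14], we call $(A,B)$ *antipodal* if $A,B\in\mathcal C(K)$ have the same nonzero norm and form the angle $\theta(K)$.

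Decomposing a vector outside $K\cup(-K)$ gives orthonormal $x,y\in K$. The matrices $(x-y)(x-y)^T$ and $xy^T+yx^T$ are copositive on $K$ and form the angle $3\pi/4$. Also $\mathcal C(K)$ is pointed, since $K$ has nonempty interior. Hence $3\pi/4\le\theta(K)<\pi$.

**Proposition 2.2.** *Let $(A,B)$ be antipodal, $S=A+B$ and $Z=A-B$. Then:*

*(i) $S$ is positive semidefinite and $x^TSy\ge0$ for all $x,y\in K$.*

*(ii) The largest eigenvalue of $S$ has an eigenvector in $K$.*

*(iii) $y^TZx\le6\sqrt{S[|x|]\,S[|y|]}$ for all $x,y\in\mathbb R^n$.*

*Proof.* We use the usual optimality condition (see [14]). Assume $\|A\|=\|B\|=1$ and let $c=-\cos\theta(K)$. For $C\in\mathcal C(K)$ and $t\ge0$ we have $\langle A+tC,B\rangle\ge-c\|A+tC\|$, with equality at $t=0$. Differentiating gives $\langle C,B+cA\rangle\ge0$. Likewise $\langle C,A+cB\rangle\ge0$, so $S\in\mathcal C(K)^*$.

The convex cone generated by the matrices $vv^T$, $v\in K$, has a compact base of matrices of trace one. It is therefore closed and equal to $\mathcal C(K)^*$. So $S$ is a sum of such matrices, which proves (i). Then $S[|z|]\ge S[z]$ for every $z$, which proves (ii).

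For $x,y\in K$, Proposition 2.1(i) gives
$$y^TZx=y^TSx-2y^TBx\le3\sqrt{S[x]S[y]},$$
and the same bound holds for $-Z$. For general $x,y$, apply this to $x_\pm,y_\pm$ and use $\sqrt{S[x_+]}+\sqrt{S[x_-]}\le\sqrt{2S[|x|]}$, which follows from (i). ∎

### 2.3 The canonical barrier

We use the following results of Cheng and Yau, Calabi [4], Hildebrand [12] and Fox [7, Theorems 1.3–1.5]. Every pointed closed convex cone in $\mathbb R^n$ with nonempty interior has a *canonical barrier* $F$. This is a smooth function on the interior, tending to $+\infty$ at the boundary, whose Hessian $H$ is positive definite. It has these properties:

* **(a)** $\log\det H=2F$, and $F(tx)=F(x)-n\log t$.
* **(b)** $F$ is self-concordant. Consequently $x+z$ lies in the cone whenever $H(x)[z]\le1$.
* **(c)** The function $y\mapsto\sup_x(-y^Tx-F(x))$ is the canonical barrier of the dual cone, up to an additive constant. The canonical barrier of a product is the sum of those of the factors.
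* **(d)** The Riemannian metric $H$ has nonpositive Ricci curvature.

Put $H_k=\partial_kH$ and $N_{kl}=\operatorname{Tr}(H^{-1}H_kH^{-1}H_l)$. The Ricci tensor of a Hessian metric is $\frac14(N-\sum_k\xi_kH_k)$, where $\xi=H^{-1}\nabla\log\det H$. By (a), $\xi=-2x$ and $\sum_kx_kH_k=-2H$. Thus (d) reads
$$N\preceq4H.\tag{1}$$

**Lemma 2.3.** *The self-dual cone $K$ has a unique interior point $e$ with $-\nabla F(e)=e$. It satisfies $\|e\|^2=n$ and $H(e)=I$.*

*Proof.* The point $e$ is the minimizer of $F(x)+\|x\|^2/2$. By (a), $\|e\|^2=-e^T\nabla F(e)=n$. By (c) and self-duality, the map $-\nabla F$ is its own inverse. Differentiating at $e$ gives $H(e)^2=I$, and $H(e)$ is positive definite. ∎

## 3 The maximal angle between copositive matrices on a self-dual cone

A self-dual cone is *symmetric* if its linear automorphisms act transitively on its interior. It is then an orthogonal product of irreducible symmetric cones, each the cone of squares of a simple Euclidean Jordan algebra [6, Chapter III].

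**Theorem 3.1.** *Let $K\subset\mathbb R^n$ be a self-dual cone, $n\ge2$.*

*(i) We have*
$$\arcsin\frac1{\sqrt{n+2}}\le\pi-\theta(K)\le300\,\frac{\sqrt{\log n}}{n^{1/4}} .$$

*(ii) If $n\ge30$, then $\pi-\theta(K)\ge\arcsin(1/\sqrt n)$, with equality if and only if $K$ is a Lorentz cone $L_v$. In that case the only pair forming the maximal angle, up to order and positive multiples, is*
$$A=2vv^T-I,\qquad B=I-vv^T .$$

*(iii) If $K=\mathbb R^n_+$, then $\pi-\theta(K)\ge c_0\,n^{-1/4}\sqrt{\log n}$, where $c_0>0$ is an absolute constant.*

*(iv) If $K$ is symmetric, with irreducible factors of dimensions $n_j$ and ranks $r_j$, and $\nu=\sum_j(n_j/r_j)^2$, then*
$$\frac1{12\,\nu^{1/4}}\le\pi-\theta(K)\le300\,\frac{\sqrt{\log n}}{\nu^{1/4}} .$$

A product of $k$ Lorentz cones of equal dimension at least 3 has $\nu=n^2/(4k)$. By (iv), every exponent between $1/4$ and $1/2$ therefore occurs.

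Subsection 3.1 proves (ii) and the first inequality of (i). Subsections 3.2 and 3.3 prove the second inequality of (i). The last two subsections prove (iii) and (iv).

### 3.1 The Lorentz bound

Let $(A,B)$ be antipodal. Scale it so that $S=A+B$ has eigenvalues $1=\lambda_1\ge\lambda_2\ge\dots\ge\lambda_n\ge0$. Let $u\in K$ be a unit vector with $Su=u$. Put $\mu=\lambda_2$ and
$$R=I-(1-\mu)uu^T,\qquad P=A+R,\qquad Q=B+R .$$

**Lemma 3.2.** *The matrices $P$ and $Q$ are positive semidefinite.*

*Proof.* By symmetry it suffices to treat $P$. If $z\in K\cup(-K)$, then $P[z]\ge0$ because $R\succeq0$. Otherwise write $z=rx-sy$ with $x,y\in K$ orthonormal and $r,s>0$. Set $\xi=\sqrt{1-\mu}\,u^Tx$ and $\eta=\sqrt{1-\mu}\,u^Ty$, so that $\xi^2+\eta^2\le1-\mu$.

For $w\in K$ we have $A[w]\le S[w]\le\mu\|w\|^2+(1-\mu)(u^Tw)^2$. Proposition 2.1(ii) then gives, for all $t>0$,
$$\begin{aligned}-A[z]&\le t^2r^2(\mu+\xi^2)+t^{-2}s^2(\mu+\eta^2)+2rs\xi\eta\\&\le t^2r^2(1-\eta^2)+t^{-2}s^2(1-\xi^2)+2rs\xi\eta .\end{aligned}$$
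Taking the infimum over $t$,
$$-A[z]\le2rs\sqrt{(1-\xi^2)(1-\eta^2)}+2rs\xi\eta\le r^2(1-\xi^2)+s^2(1-\eta^2)+2rs\xi\eta .$$
The last expression is $R[z]$. ∎

Put $c=-\cos\theta(K)$, $\delta=2(1-c)/c>0$ and $\kappa=\delta+\delta^2/4=\tan^2\theta(K)$. Since $\|A\|=\|B\|$, we have $\|S\|^2+\delta\langle A,B\rangle=0$. Moreover
$$\langle P,Q\rangle=\langle A,B\rangle+\mu+\sum_{j\ge2}\lambda_j+\mu^2+n-1 .$$
Eliminating $\langle A,B\rangle$ gives
$$\delta\langle P,Q\rangle+\sum_{j\ge2}\Big(\lambda_j-\frac\delta2\Big)^2=(n-1)\kappa-1+\delta(\mu+\mu^2).\tag{2}$$
The left side is nonnegative by Lemma 3.2, and $\delta(\mu+\mu^2)\le2\kappa$. Hence $\kappa\ge1/(n+1)$, which is the first inequality of Theorem 3.1(i).

**Lemma 3.3.** *Suppose that $n\ge30$, $\kappa\le1/(n-1)$ and $A[u]\ge B[u]$. Then $A$ has one positive and $n-1$ negative eigenvalues.*

*Proof.* Keeping only the term $j=2$ of the sum in (2), we get
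$$0\le\delta\langle P,Q\rangle\le2\delta\mu-(1-\delta)\mu^2\le\frac{\delta^2}{1-\delta}.$$
As $\delta<\kappa\le1/29$, it follows that
$$\mu<\tfrac1{14},\qquad\langle P,Q\rangle<\tfrac1{28}.\tag{3}$$

Let $w\in K$ be a unit vector and $s=\sqrt{1-(u^Tw)^2}$. The spectral norm of $B-A=Q-P$ is at most $\lambda_{\max}(P+Q)=2+\mu$. The trace norm of $ww^T-uu^T$ is $2s$. Since $(B-A)[u]\le0$, we obtain $(B-A)[w]\le2(2+\mu)s$. Together with $B[w]\le S[w]\le1-(1-\mu)s^2$, this gives
$$B[w]\le\min\{\tfrac12+(2+\mu)s,\ 1-(1-\mu)s^2\}\le\tfrac{27}{28}.$$
Here we used the first term when $s\le1/5$ and the second when $s\ge1/5$. By Proposition 2.1(iii), $B\succeq-\frac{27}{28}I$. Hence $Q[z]\ge\|z\|^2/28$ for all $z\perp u$.

In an orthonormal basis starting with $u$, write
$$A=\begin{bmatrix}a&b^T\\ b&A'\end{bmatrix},\qquad P=\begin{bmatrix}a+\mu&b^T\\ b&A'+I\end{bmatrix},$$
where $a\ge1/2$. The Schur complement $T=A'+I-bb^T/(a+\mu)$ is positive semidefinite, and $P\succeq0\oplus T$. Therefore $\langle P,Q\rangle\ge\operatorname{Tr}T/28$, and (3) gives $\operatorname{Tr}T<1$. Thus
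$$A'-bb^T/a\preceq T-I\prec0,$$
which determines the inertia of $A$. ∎

*Proof of Theorem 3.1(ii).* Suppose that $\pi-\theta(K)\le\arcsin(1/\sqrt n)$. Then $c\ge\sqrt{1-1/n}$ and $\kappa\le1/(n-1)$. After exchanging $A$ and $B$ if necessary, Lemma 3.3 gives $A=\alpha vv^T-A_-$, where $\alpha>0$, $\|v\|=1$, $A_-v=0$, and $A_-$ is positive definite on $v^\perp$.

By copositivity, $v^Tx$ does not vanish on the convex set $K\setminus\{0\}$. Changing the sign of $v$ if needed, we have $v\in K^*=K$, so $B[v]\ge0$. By Proposition 2.1(iii), the eigenvalues of $A_-$ are at most $\alpha$. Hence
$$c\,\|A\|\|B\|=\langle A_-,B\rangle-\alpha B[v]\le\|A_-\|\|B\|\le\sqrt{1-1/n}\,\|A\|\|B\| .$$
Equality must hold throughout. So $A=\alpha(2vv^T-I)$ and $B$ is a positive multiple of $I-vv^T$. Copositivity of $A$ gives $K\subset L_v$, and taking duals gives $K=L_v$.

Conversely, these two matrices are copositive on $L_v$, and their angle has cosine $-\sqrt{1-1/n}$. So the argument above applies to $L_v$ and gives its maximal angle and its antipodal pair. ∎

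### 3.2 Gaussian perturbations of the center

With $e$ as in Lemma 2.3, define
$$\varphi(z)=\max\{-z^Tx:\ x\in K,\ e^Tx\le1\}.$$
This function is nonnegative and sublinear, and $\varphi(y-e)\le1$ for all $y\in K$. By (b), $\varphi(z)\le\|z\|$.

**Proposition 3.4.** *If $g$ is a standard Gaussian vector in $\mathbb R^n$, then $\mathbb E\varphi(g)\le10\sqrt{\log n}$.*

Estimates of this type for convex bodies in suitable positions are due to Bizeul and Klartag [3], Bizeul [2], and Paouris and Pathak [16]. We need one for the Euclidean structure in which $K$ is self-dual. The proof follows the scheme of [3] and uses a trace potential as in Eldan [5]. The diffusion of the canonical barrier replaces stochastic localization, and (1) replaces the bound on third moments.

*Proof.* Let $p=\lceil3\log n\rceil$, $\Phi=\operatorname{Tr}H^p$ and $\mathcal L=\frac12\sum_{a,b}(H^{-1})_{ab}\partial_a\partial_b$. We first show that
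$$\mathcal L\Phi\le(2p^2+p)\Phi.\tag{4}$$
Differentiating $\log\det H=2F$ twice gives $\mathcal LH=H+N/2$. By (1), $\mathcal LH\preceq3H$.

At a given point, choose orthonormal coordinates in which $H=\operatorname{diag}(h_i)$, and set $t_{aik}=\partial_a\partial_i\partial_kF/\sqrt{h_ah_ih_k}$. By (1), $\sum_{a,k}t_{aik}^2\le4$ for each $i$. The chain rule gives
$$\mathcal L\Phi=p\operatorname{Tr}(H^{p-1}\mathcal LH)+\frac p2\sum_{j=1}^{p-1}\sum_{a,i,k}t_{aik}^2h_i^jh_k^{p-j}.$$
The tensor $(t_{aik})$ is symmetric, and $h_i^jh_k^{p-j}\le\frac jph_i^p+\frac{p-j}ph_k^p$. So each inner sum is at most $4\Phi$. Thus $\mathcal L\Phi\le(3p+2p(p-1))\Phi$, which is (4).

Fix $\ell>n$ and let
$$U=\{x\in\operatorname{int}K:\ \lambda_{\max}(H(x))<3,\ e^Tx<\ell\}.$$
This set is bounded and contains $e$. By (a), $F$ is bounded above on $U$, so the closure of $U$ is a compact subset of $\operatorname{int}K$. Let $W$ be a standard Brownian motion in $\mathbb R^n$, and solve
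$$dX_s=H(X_s)^{-1/2}\,dW_s,\qquad X_0=e,$$
until $X$ leaves $U$. Put $t=1/(4p+2)$, and let $\tau$ be the minimum of $t$ and this exit time.

By (4) and Itô's formula, $\mathbb E\Phi(X_\tau)\le n\exp(p/2)$. Also $\mathbb E\,e^TX_\tau=n$. On the event $\tau<t$, either $\Phi(X_\tau)\ge3^p$ or $e^TX_\tau=\ell$. Markov's inequality gives
$$\mathbb P(\tau<t)\le n\exp(p/2)\,3^{-p}+n/\ell\le n^{-1/2}+n/\ell.\tag{5}$$

The martingale $Y_s=X_{s\wedge\tau}-e+(W_s-W_{s\wedge\tau})/\sqrt3$ has a bounded instantaneous covariance $\Sigma_s\succeq I/3$. As in [3, Proposition 3.2], consider the convex Lipschitz functions
$$\psi_s(z)=\mathbb E\,\varphi\big(z+\sqrt{(t-s)/3}\,g\big),\qquad0\le s\le t.$$
For $s<t$, the drift of $\psi_s(Y_s)$ is $\frac12\langle\nabla^2\psi_s,\Sigma_s-I/3\rangle\ge0$. Hence $\psi_0(0)\le\mathbb E\varphi(Y_t)$. Since $\varphi(X_\tau-e)\le1$,
$$\sqrt{t/3}\;\mathbb E\varphi(g)\le1+\frac{\mathbb E\|W_t-W_\tau\|}{\sqrt3}\le1+\mathbb P(\tau<t)\sqrt{nt/3}.$$
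Using (5) and letting $\ell\to\infty$, we get $\mathbb E\varphi(g)\le\sqrt{12p+6}+1\le10\sqrt{\log n}$. ∎

### 3.3 Nearly opposite pairs

**Proposition 3.5.** *Let $D$ be positive semidefinite with $D[x]\ge\|x\|^2$ on $K$. Let $\Omega$ be symmetric positive definite with $\Omega K=K$. Then*
$$\pi-\theta(K)\le300\sqrt{\log n}\;\frac{\|\Omega e\|\,\|\Omega D\Omega\|^{1/2}}{\operatorname{Tr}\Omega^2}.$$

*Proof.* Put $t=\|\Omega e\|/\|\Omega D\Omega\|^{1/2}$, $S_0=tD+t^{-1}ee^T$ and $S=\Omega S_0\Omega$. Then $\|S\|\le2\|\Omega e\|\,\|\Omega D\Omega\|^{1/2}$. On the compact set $C=\{x\in K:S_0[x]\le1\}$ we have $\|x\|\le t^{-1/2}$ and $e^Tx\le t^{1/2}$.

Let $G$ be a standard Gaussian vector of the Euclidean space $\mathcal S_n$. For $x,y\in C$, the standard deviation of $G[x]-G[y]$ is
$$\|xx^T-yy^T\|\le2t^{-1/2}\|x-y\|.$$
The Sudakov–Fernique inequality [17, Theorem 7.2.11] says that, of two centered Gaussian processes, the one with smaller $L^2$ increments has the smaller expected supremum. Therefore
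$$\mathbb E\max_{x\in C}G[x]\le2t^{-1/2}\,\mathbb E\max_{x\in C}g^Tx\le2\,\mathbb E\varphi(g).$$
Since $0\in C$, Proposition 3.4 shows that $m(G)=\max_C|G[x]|$ has expectation at most $40\sqrt{\log n}$.

Every centered Gaussian vector $\xi$ satisfies $\mathbb E\|\xi\|\ge(\frac2\pi\mathbb E\|\xi\|^2)^{1/2}$, by concavity of the square root in principal axes. As $\mathbb E\|\Omega G\Omega\|^2=\frac12((\operatorname{Tr}\Omega^2)^2+\operatorname{Tr}\Omega^4)$, we get $\mathbb E\|\Omega G\Omega\|\ge\operatorname{Tr}\Omega^2/\sqrt\pi$.

Note that $m(G)>0$ whenever $G\ne0$. Comparing the two expectations, we find $G\neq0$ such that $Z=\Omega G\Omega/m(G)$ satisfies
$$\|Z\|\ge\frac{\operatorname{Tr}\Omega^2}{40\sqrt{\pi\log n}} .$$
By homogeneity, $S_0\pm G/m(G)$ are copositive on $K$. So are $S\pm Z$, since $\Omega K=K$.

Let $\rho=\|S\|/\|Z\|$. If $\rho<1$, the angle between $S+Z$ and $S-Z$ has cosine at most $(\rho^2-1)/(\rho^2+1)$, so $\pi-\theta(K)\le2\arctan\rho\le2\rho$. If $\rho\ge1$, the bound $\pi-\theta(K)\le2\rho$ is trivial. The result follows because $160\sqrt\pi<300$. ∎

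Taking $D=\Omega=I$ completes the proof of Theorem 3.1(i).

### 3.4 Case of the nonnegative orthant

In this subsection and the next, $(A,B)$ is antipodal, $S=A+B$ and $Z=A-B$, scaled so that $\|S\|=1$. Put $M=\|Z\|^2=\tan^2(\theta(K)/2)$, so that $M>5$. Using Proposition 2.2(iii) with $y=Zx$ for the second statement, we have
$$\pi-\theta(K)=2\arctan M^{-1/2}\ge M^{-1/2},\qquad\|Zx\|^2\le36\,S[|x|]\le36\|x\|^2.\tag{6}$$

*Proof of Theorem 3.1(iii).* Here $S$ is entrywise nonnegative. We apply Proposition 2.2(iii) to two sparse random vectors.

Let $Z_j$ be the columns of $Z$ and $p_j=\|Z_j\|^2/36$. By (6), $p_j\le S_{jj}\le1$, so $\sum_jp_j\le\operatorname{Tr}S\le\sqrt n$. Take Bernoulli variables $\eta_j$ of mean $p_j$ and standard Gaussian variables $g_j$, all independent. Put $x_j=\eta_jg_j/\sqrt{p_j}$, with $x_j=0$ if $p_j=0$. Then $\mathbb Ex_j^2\le1$ and $\mathbb E|x_j|\le\sqrt{p_j}$, so
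$$\mathbb E\,S[|x|]\le\operatorname{Tr}S+\sum_jp_j\le2\sqrt n .$$
Given $\eta$, the vector $\xi=Zx$ is Gaussian with covariance $\Gamma=\sum_{p_j>0}\eta_jZ_jZ_j^T/p_j$. We have $\mathbb E\Gamma=Z^2$, and by (6)
$$\mathbb E\|\Gamma\|^2\le\|Z^2\|^2+\sum_{p_j>0}\|Z_j\|^4/p_j\le72M .$$

Let $\sigma_i=\sqrt{\Gamma_{ii}}$ and $q=M^{-1/2}$, and define $\tau>0$ by $\mathbb P(|g_1|>\tau)=q$. Put
$$y_i=q^{-1}\sigma_i\operatorname{sign}(\xi_i)\,\mathbf 1_{\{|\xi_i|>\tau\sigma_i\}} .$$
Then $\mathbb E\,y^TZx\ge\tau\,\mathbb E\operatorname{Tr}\Gamma=\tau M$.

Given $\eta$, the variable $|y_i|$ has mean $\sigma_i$ and variance at most $\sigma_i^2/q$. By Gebelein's inequality [8], the correlation between functions of two jointly Gaussian variables is at most the absolute correlation of those variables. Hence $\mathbb E(|y_iy_j|\mid\eta)\le\sigma_i\sigma_j+|\Gamma_{ij}|/q$, and
$$\mathbb E\,S[|y|]\le\mathbb E\operatorname{Tr}\Gamma+q^{-1}\mathbb E\|\Gamma\|\le10M .$$

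Proposition 2.2(iii) and the Cauchy–Schwarz inequality now give $\tau M\le6(20M\sqrt n)^{1/2}$, that is, $\tau^2M\le720\sqrt n$. The ratio $\tau^2/\log M$ is positive and continuous for $M\ge5$, and tends to 1 as $M\to\infty$. Hence $M\log M\le C\sqrt n$ for an absolute constant $C$. Treating $M\le n^{1/4}$ and $M>n^{1/4}$ separately gives $M\le C'\sqrt n/\log n$. We conclude by (6). ∎

### 3.5 Case of symmetric cones

*Proof of Theorem 3.1(iv).* Write $K=K_1\times\dots\times K_k$, where $K_j$ is the cone of squares of a simple Euclidean Jordan algebra $V_j$ with unit $\iota_j$. We use standard facts from [6]. The inner product on $V_j$ is a multiple of the trace form. Since dilations preserve $K_j$, we may assume up to isometry that it is the trace form. Then $\|\iota_j\|^2=r_j$, and $\|x\|\le\iota_j^Tx$ on $K_j$. Also $n_j\ge r_j(r_j+1)/2$.

For the upper bound, take $D=\sum_j\iota_j\iota_j^T$, and let $\Omega$ act on $V_j$ as multiplication by $\sqrt{n_j}/r_j$. By (c) and Lemma 2.3 applied to each factor, the component of $e$ in $V_j$ has squared norm $n_j$. Therefore
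$$\|\Omega e\|^2=\operatorname{Tr}\Omega^2=\|\Omega D\Omega\|^2=\nu,$$
and Proposition 3.5 gives the claim.

For the lower bound, let $c_j\in K_j$ be a uniformly distributed primitive idempotent, and put $U_j=\mathbb E\,c_jc_j^T$. Then $\operatorname{Tr}U_j=1$ and $U_j\iota_j=\iota_j/r_j$. If $r_j\ge2$, the automorphism group of $V_j$ acts irreducibly on the orthogonal complement of $\iota_j$ in $V_j$. On that complement, $U_j$ is thus the scalar $(1-1/r_j)/(n_j-1)$, which lies between $1/(2n_j)$ and $1/n_j$.

In all cases, $2n_jU_j\succeq I$ on $V_j$ and $\|U_j\|^2\le1/r_j^2+1/n_j\le3/r_j^2$. So $U=\sum_j2n_jU_j$ satisfies $U\succeq I$ and $\|U\|^2\le12\nu$. By (6),
$$M\le\langle Z^2,U\rangle=\sum_j2n_j\,\mathbb E\|Zc_j\|^2\le36\langle S,U\rangle\le36\sqrt{12\nu}<144\sqrt\nu .$$
The first inequality in (6) finishes the proof. ∎

## 4 Concluding remark

In high dimension, every self-dual cone carries two copositive matrices that are almost opposite. The same holds for every closed convex cone $K\subset K^*$, since such a cone lies in a self-dual one [1] and shrinking $K$ enlarges $\mathcal C(K)$.

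Two points are not settled here. First, we expect the Lorentz cone to maximize $\theta(K)$ in every dimension, but for $3\le n\le29$ we prove only the bound with $n+2$ in place of $n$. Second, the orthant maximizes $\pi-\theta(K)$ among self-dual cones up to a constant factor, and we do not know whether it does so exactly.
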